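# Certifying causal coefficients: partial goodness of fit with guarantees under hidden confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goodness of fit test can reveal that a regression coefficient is confounded, but passing the test does not show that the coefficient is causal. We construct simultaneous finite-sample confidence intervals for all causal coefficients of a high-dimensional linear model with light-tailed, non-Gaussian noise. The graph is unknown and may have cycles, faithfulness is not assumed, and the hidden confounders are arbitrary in number and in their joint law. Each interval comes from one linear program of polynomial size. In linear structural equation models, the interval shrinks for every identifiable coefficient, at the optimal rate $(\log p/n)^{1/4}$. Under unrestricted confounding the rate remains polynomial. It is $(\log p/n)^{1/2}$ when certain zeros of the marginal moment generating functions are simple.

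## 1 Introduction

Whether a regression coefficient is a causal effect depends on variables that were not measured. Schultheiss, Bühlmann and Yuan (2021) asked which coefficients keep their causal meaning when only some are confounded, and whether the data can tell. Their higher-order least squares (HOLS) check tests one covariate at a time. In a linear structural equation model (SEM), they prove that a covariate outside the Markov boundary of the hidden variables has an unbiased coefficient and satisfies their local null hypothesis.

An application needs the converse, together with an error bound. In that paper, and in the nonlinear version by Schultheiss and Bühlmann (2024), the converse is argued heuristically. Entner et al. (2012) prove a population converse when the other covariates are known to precede the treatment. Uniform guarantees are harder to obtain, as the impossibility results of Robins et al. (2003) and Genin (2021) show.

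Much is known about identification in linear non-Gaussian models with hidden variables (Hoyer et al., 2008; Salehkaleybar et al., 2020). Tramontano et al. (2024) characterize the generically identifiable effects in acyclic models with a known number of hidden variables. For cyclic models, Dai et al. (2026) characterize distributional equivalence, and arXiv:2612.18781 gives sufficient conditions for generic identifiability. Estimation in these models relies on overcomplete independent component analysis, or on cumulants whose order grows with the number of confounders (Schkoda et al., 2024; Tramontano et al., 2025). Nath and Yuan (2026) use cumulants to partially identify omitted variable bias.

Confidence sets that account for an unknown graph have been developed without hidden variables (Wang et al., 2026; Zhao, 2026). Guo et al. (2022) give high-dimensional intervals when the confounding is dense. We know of no earlier method that combines uniform coverage, polynomial running time and $p\gg n$ with an unknown graph and an unrestricted number of confounders.

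### 1.1 Our contribution

Our main results are Theorems 2 and 3. The first bounds the causal error of a coefficient by an observable lack of fit. Its constant depends neither on $p$ nor on the number of hidden variables. The second turns this bound into confidence intervals. They cover all coefficients, confounded or not. For the covariates that we call *separated*, their length is of order $(\log p/n)^{\gamma}$.

| Hidden confounders | $\gamma$ attained | No method exceeds |
|---|---|---|
| Independent, any number | $1/4$ | $1/4$ |
| Arbitrary, simple zeros | $1/2$ | $1/2$ |
| Arbitrary, zeros of order at most $N$ | $1/(8N-6)$ | $1/(2N)$ |

The last row always applies, with $N$ independent of the dimension. In linear SEMs, the separated covariates are exactly those with an identifiable coefficient (Theorem 1). If feedback is ruled out in advance, more coefficients can become identifiable, but deciding which is coNP-hard (Theorem 5).

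Several ingredients are borrowed. Reweighting as a diagnostic comes from Buja et al. (2019) and from HOLS. Yeredor (2000) separates sources using Hessians of a log transform, and Theis (2006) relates independent subspaces to joint block diagonalization. Maehara and Murota (2011) find such blocks through commuting matrices. Complex zeros are a classical tool for decomposing distributions (Linnik and Ostrovskii, 1977). Our penalty resembles that of Rosenbaum and Tsybakov (2010).

### 1.2 Outline

Section 2 introduces the model and determines its identifiable coefficients. Section 3 develops the method, its guarantees and the lower bounds. Section 4 treats acyclic graphs and heavy tails, and Section 5 discusses limitations. The proofs are in Appendix A.

### 1.3 Notation

We write $e_i$ for the $i$-th unit vector and $\perp$ for independence. Constants count as Gaussian. For a matrix, $\|M\|$ is the largest $\ell_1$ norm of a row. For a quadratic form $q(v)=v^\top Qv$ with $Q$ real and symmetric, put $\|q\|_1=\sum_{i,i'}|Q_{ii'}|$ and $q(\partial)=\sum_{i,i'}Q_{ii'}\partial_i\partial_{i'}$. For a possibly empty list $I$ of indices, put $v^I=\prod_{i\in I}v_i$ and $\partial^I=\prod_{i\in I}\partial_i$. The $k$-th cumulant is $\kappa_k$.

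Intervals are *honest* over a class if, under every model in it, they simultaneously cover their targets with probability at least $1-\alpha$.

## 2 The confounded model and its identifiable coefficients

### 2.1 A motivating case

Let $Z_j$ be the population residual of $X_j$ on the other covariates, and let $\tilde{\mathcal E}=Y-X^\top\beta^{OLS}$. The local HOLS null hypothesis is $\mathbb E[Z_j^3\tilde{\mathcal E}]=0$.

Take i.i.d. centered non-Gaussian variables $\Psi_1,\Psi_2,H_1,H_2,H_3$ with finite fourth moment, and set

$$X_1\leftarrow\Psi_1+H_1,\qquad X_2\leftarrow X_1-2H_1+H_2+\Psi_2,\qquad Y\leftarrow X_2+2H_1-2H_2+H_3.$$

The covariates are uncorrelated, and $Y=X_1+(\Psi_2-H_2+H_3)$. The bracket is uncorrelated with $X_2$ and independent of $X_1$. Hence $\beta_1^{OLS}=1$ and $Z_1\perp\tilde{\mathcal E}$, although the direct effect of $X_1$ is zero. Even exact independence of the two residuals therefore gives no guarantee.

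### 2.2 Separated covariates

We consider the model

$$X\leftarrow\omega\Psi+\rho H,\qquad Y\leftarrow X^\top\beta+H^\top\phi. \tag{1}$$

Here $X\in\mathbb R^p$, and $\Psi_1,\dots,\Psi_p$ and the vector $H\in\mathbb R^d$ are independent and centered. Each $\Psi_l$ is non-Gaussian. The matrix $\omega$ is invertible. After relabelling and rescaling the $\Psi_l$, we take its diagonal entries to be one.

The dimension $d$ and the joint law of $H$ are arbitrary, and the noise of $Y$ is one component of $H$. In particular, the components may be different nonlinear functions of common hidden causes.

We call (1) a *linear SEM* if $H$ has independent components. This includes the SEMs of Schultheiss et al. (2021, Section 4.2), and it also allows feedback among the covariates.

Let $V=(X^\top,Y)^\top$. Define the structural errors, and the matrices $B$ and $\Gamma$, by

$$\mathcal E=BV=\begin{pmatrix}\omega^{-1}X\\ Y-X^\top\beta\end{pmatrix}=\begin{pmatrix}\Psi\\0\end{pmatrix}+\Gamma H.$$

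Write $b_k^\top$ for the rows of $B$ and $a_k$ for the columns of $B^{-1}$. For $l\le p$, the vector $a_l$ is the coefficient of $\Psi_l$ in $V$, and its $l$-th entry is one. Put

$$\mathrm{EQ}(j)=\{k\le p:(\omega^{-1})_{kj}\ne0\}.$$

These are the covariate equations in which $X_j$ appears. In an acyclic graph, they belong to $j$ and its children among the covariates.

**Definition.** Covariate $j$ is *separated* by a set $K$ with $\mathrm{EQ}(j)\subseteq K\subseteq\{1,\dots,p\}$ if $\mathcal E$ is distributed as $\mathcal E^\circ$ plus an independent Gaussian vector, where $\mathcal E^\circ_K\perp\mathcal E^\circ_{K^c}$. The complement is taken in $\{1,\dots,p+1\}$.

In a linear SEM, join two indices if some non-Gaussian $H_h$ enters both of their structural errors. Let $\mathrm{DIS}(Y)$ be the connected component of $p+1$. Call $\beta_j$ *identifiable* if it is the same in all linear SEMs that give $V$ the same law.

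**Theorem 1.** In any linear SEM, the following are equivalent:

- (a) $\beta_j$ is identifiable;
- (b) $\mathrm{EQ}(j)\cap\mathrm{DIS}(Y)=\emptyset$;
- (c) $j$ is separated.

There are no exceptional parameter values.

**Corollary 1.** Consider a linear SEM with finite fourth moments in which no Gaussian $H_h$ enters two structural errors. If $\beta_j$ is identifiable, then $\beta_j=\beta_j^{OLS}$ and $Z_j\perp\tilde{\mathcal E}$.

In such models, least squares already gives every coefficient that any method can identify. The difficulty is to recognize these coefficients from data.

## 3 Certified coefficients

Let $V'$ be an independent copy of $V$, and put

$$S=V+V',\qquad \Delta=V-V',\qquad m_l(z)=\mathbb E e^{zX_l}\quad(z\in\mathbb C).$$

### 3.1 Univariate regression

Let $p=1$. For a candidate slope $b$, set $q(x,y)=x(bx-y)$. If $Y-bX\perp X$, then $\mathbb E[q(\Delta)\mid S]=0$. Regressing $\Delta_2$ on $\Delta_1$ then gives the slope $b$ under every reweighting by a function of $S$. This is a check in the spirit of HOLS.

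For light tails it has a converse. If $\mathbb Ee^{\zeta\Psi_1}=0$ for some complex $\zeta$, then

$$\mathbb E[e^{\zeta S_1}q(\Delta)]=-2m_1'(\zeta)^2\,(b-\beta),$$

whatever the confounder is. Two obstacles remain. The derivative $m_1'(\zeta)$ can vanish. Moreover, with many covariates, the noise of $X_j$ also moves other covariates in an unknown way.

### 3.2 Multivariate regression

If $K$ separates $j$, the projection $M^K=\sum_{k\in K}a_kb_k^\top$ splits $V$ into independent parts, up to a Gaussian term. Searching over projections is not a convex problem. We search instead over the affine space

$$\mathcal M_j=\{M\in\mathbb R^{(p+1)\times(p+1)}:\ Me_{p+1}=0,\ \ M_{ij}=1\{i=j\}\text{ for }i\le p\}.$$

The entry $M_{p+1,j}$ is the candidate for $\beta_j$. For $l\le p$ and $i\le p+1$, define

$$q^M_{li}(v)=v_l(Mv)_i-v_i(Mv)_l.$$

These forms are linear in $M$, vanish at its eigenvectors, and satisfy $\|q^M_{li}\|_1\le2\|M\|$.

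We use the following assumptions, with given constants $R\ge1$ and $L$.

**(A1)** $\mathbb Ee^{tV_i}\le e^{t^2/2}$ for all real $t$ and all $i$.

**(A2)** Each function $z\mapsto\mathbb Ee^{z\Psi_l}$ has a complex zero $\zeta_l$ with $|\zeta_l|\le R$.

**(A3)** $(1+\|\beta\|_1)\,\|\omega^{-1}e_j\|_1\le L$ for all $j$.

Assumption (A1) is marginal sub-Gaussianity after scaling. Assumption (A2) quantifies non-Gaussianity. Under (A1) it always holds for some $R$, and $|\kappa_4(\Psi_l)|\ge\kappa$ allows $R=\max(1,5/\sqrt\kappa)$; see Lemma 2. Assumption (A3) is an $\ell_1$ form of sparsity.

The rate depends on which of two further conditions is used.

**(B1)** The components of $H$ are independent. In this case set $D=2$ and $\theta=1/2$.

**(B2)** For given $N\ge1$ and $\eta>0$, we have $\max_{1\le k\le N}|m_l^{(k)}(\zeta_l)|/k!\ge\eta$ for all $l$. In this case set $D=4N-4$ and $\theta=1/(4N-3)$.

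Condition (B2) can always be used: (A1) and (A2) imply it with $N=\lceil8R^2\rceil$ and $\eta=1/(2NR^N)$.

Define the weights and the lack of fit by

$$g_{l,k,I}(S)=\frac{(4RS_l)^k}{k!}\,S^I,\qquad T_l(q)=\sup_{k\ge0,\ |I|\le D}\big|\mathrm{Cov}\big(g_{l,k,I}(S),q(\Delta)\big)\big|,\qquad T(M)=\max_{l,i}T_l(q^M_{li}). \tag{2}$$

The function $T$ is convex and depends only on the law of $V$.

**Theorem 2.** Assume (1), (A1)–(A3), and either (B1) or (B2). There is a computable constant $C_*$, depending only on $R$ and, under (B2), on $N$ and $\eta$, such that

$$|M_{p+1,j}-\beta_j|\le C_*L\,\|M\|^{1-\theta}\,T(M)^\theta\qquad\text{for all } j \text{ and all } M\in\mathcal M_j.$$

If $K$ separates $j$, then $M^K\in\mathcal M_j$ and $T(M^K)=0$.

Thus any matrix that fits well certifies a coefficient. It need not be close to a projection, and no source or edge has to be recovered.

### 3.3 High-dimensional data

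We observe $n$ i.i.d. copies of $V$. With $\Delta'$ an independent copy of $\Delta$, let $C_0$ satisfy

$$\mathbb E\big[e^{16R|S_l|}(S^I)^2(\Delta_i\Delta_{i'}-\Delta_i'\Delta'_{i'})^2\big]\le C_0^2\qquad\text{for all }l,i,i'\text{ and }|I|\le D. \tag{3}$$

By (A1) and Hölder's inequality, $C_0$ can be computed from $R$ and $D$ alone. Put

$$J=\big\lceil8\log\big((p+2)^{D+3}/\alpha\big)\big\rceil,\qquad\lambda=6C_0\sqrt{J/n}.$$

**Algorithm 1 (certified coefficients).**

1. Form $J$ disjoint groups, each with $\lfloor n/(4J)\rfloor$ quadruples of observations. In each quadruple, compute $S$ and $\Delta$ from the first pair and $\Delta'$ from the second.
2. For $k\le\log_2n$, estimate $\mathrm{Cov}(g_{l,k,I}(S),\Delta_i\Delta_{i'})$ by the median of the group averages of $g_{l,k,I}(S)(\Delta_i\Delta_{i'}-\Delta'_i\Delta'_{i'})$. For larger $k$, use zero.
3. Extend these estimates linearly in $q$, and insert them into (2) to obtain $\hat T$.
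4. For each $j$, minimize $\hat T(M)+2\lambda\|M\|$ over $\mathcal M_j$. Let $\hat M$ be a minimizer and $\hat t_j$ the minimum.
5. Report the interval $\mathcal I_j=\hat M_{p+1,j}\pm C_*L\|\hat M\|^{1-\theta}\hat t_j^{\,\theta}$.

Step 4 is a linear program with $O(p^2)$ variables and $O(p^{D+2}\log n)$ constraints. For a separated $j$, let $s_j$ be the smallest value of $\|M^K\|$ over separating sets $K$. The algorithm does not need to know $s_j$.

**Theorem 3.** Assume the conditions of Theorem 2 and $n\ge4J$. With probability at least $1-\alpha$, both of the following hold:

- (a) $\beta_j\in\mathcal I_j$ for all $j=1,\dots,p$;
- (b) $|\mathcal I_j|\le8C_*Ls_j\lambda^\theta$ for every separated $j$.

The length in (b) is of order $Ls_j\{\log((p+2)/\alpha)/n\}^{\theta/2}$. With the other constants bounded, it vanishes as soon as $\log p=o(n)$. In a linear SEM, (b) applies to every identifiable coefficient.

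By (a), declaring an effect whenever $0\notin\mathcal I_j$ controls the familywise rate of false causal claims. Coverage also survives any data-dependent choice of which intervals to report.

### 3.4 Optimality

**Theorem 4.**

(a) Let a linear SEM satisfy (A1), and suppose that $j$ is not separated. There is $\delta>0$ such that the following holds for all sufficiently large $R,L$ and every $n$. Any interval for $\beta_j$ that is honest over (A1)–(A3) and (B1) has length at least $\delta$ with probability at least $1-2\alpha$.

(b) Let $R\ge\pi\sqrt N/2$, $L\ge2$, $\eta\le N^{-N/2}$ and $2n\ge\log(1+p/4)$. The class given by (A1)–(A3) and (B2) contains an unconfounded model, with all $s_j=1$, under which any honest intervals satisfy

$$\mathbb P\left[\max_j|\mathcal I_j|\ge\frac1e\left(\frac{\log(1+p/4)}{2n}\right)^{1/(2N)}\right]\ge\frac34-2\alpha.$$

For $N\le2$, it suffices that the intervals are honest over the linear SEMs in this class.

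The case $N=2$ shows that Theorem 3 is rate optimal under (B1). A single confounder forces the exponent $1/4$, and further independent confounders do not worsen it.

## 4 Specific models

### 4.1 Acyclic graphs

Let $\omega=(I_p-\Theta)^{-1}$, where $\Theta$ holds the edge weights of a directed acyclic graph. Suppose that $j$ is outside the Markov boundary of the hidden confounders. Then $\mathcal E_k=\Psi_k$ for $k\in\mathrm{EQ}(j)$, so this set separates $j$. Lemma 2(c) gives

$$s_j\le2R\sum_{k\in\{j\}\cup\mathrm{CH}(j)}\Big(1+\sum_i|\Theta_{ki}|\Big),$$

where $\mathrm{CH}(j)$ denotes the children of $j$ among the covariates. Hence the covariates singled out by the SEM theory of HOLS receive short intervals under local sparsity. This persists if Gaussian confounders are added to every variable, although least squares may then be biased in every coordinate.

Restricting the competing models to acyclic ones can identify more coefficients. Tramontano et al. (2024) decide generic identifiability in that class in polynomial time. Without genericity the situation changes.

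**Theorem 5.** Let $V=A\xi$, where $A$ is a given integer matrix and $\xi$ has independent uniform signs as entries. It is coNP-hard to decide whether all acyclic linear SEMs with this law agree on $\beta_j$. This holds even if at least one such SEM is known to exist.

### 4.2 Beyond light tails

For unrestricted $H$, exponential tails are too heavy. Let $f$ be the joint density of independent standard Laplace variables $X$ and $Y$. Fix $|b|\le1$, and put $a=(1,b)^\top$ and $r=e^{-2}/2$. Since $r^kf(v-ka)\le2^{-k}f(v)$, the function

$$(1+r)\sum_{k\ge0}(-r)^kf(v-ka)$$

is a probability density. Adding an independent $a\Psi$, with $\Psi$ Bernoulli of odds $r$, gives the density $f$ again. After centering, this is model (1) with $\beta=b$. Every effect in $[-1,1]$ is thus compatible with $X\perp Y$.

In linear SEMs, a sign restriction can replace the tail condition.

**Corollary 2.** Assume (B1), (A3) and $\mathbb EV_i^8\le1$ for all $i$. Suppose that $\kappa_4(\Psi_l)\ge\kappa>0$ and $\kappa_4(H_h)\ge0$ for all $l,h$. Use only the weights with $k=0$. Then Theorems 2 and 3 hold with $\theta=1/2$, $C_*=\kappa^{-1/2}$ and $C_0=32$.

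Like HOLS, this version uses moments of order at most four.

## 5 Discussion

Partial goodness of fit can support causal conclusions with a uniform error guarantee, in high dimensions and in polynomial time. For linear SEMs with feedback allowed, the resulting method reaches every identifiable coefficient at the optimal rate in $n$ and $p$.

The guarantees are theoretical. Outside Corollary 2, our constants grow very quickly with $R$ and are not suitable for practical calibration. The bounds $R$ and $L$ are assumptions about the causal model and should be treated as sensitivity parameters. Enlarging them widens the intervals but does not stop them from shrinking.

Two questions remain for dependent confounders. Our exponents for $N\ge2$ match the lower bound only within a factor of four. We also do not claim that separation is necessary for identification when the true model is not a linear SEM.

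## A Proofs

### A.1 Supporting lemmata

**Lemma 1.** In model (1), every $M\in\mathcal M_j$ satisfies

$$|M_{p+1,j}-\beta_j|\le(1+\|\beta\|_1)\,\|\omega^{-1}e_j\|_1\max_{l,i}|q^M_{li}(a_l)|.$$

If $\mathrm{EQ}(j)\subseteq K\subseteq\{1,\dots,p\}$, then $M^K\in\mathcal M_j$ and $M^K_{p+1,j}=\beta_j$.

*Proof.* Put $x=\omega^{-1}e_j$. Then $\sum_{l\le p}x_la_l=e_j+\beta_je_{p+1}$, and $M$ maps this vector to $e_j+M_{p+1,j}e_{p+1}$. The vector $b_{p+1}=(-\beta^\top,1)^\top$ is orthogonal to $a_1,\dots,a_p$. Hence

$$M_{p+1,j}-\beta_j=\sum_{l\le p}x_l\,b_{p+1}^\top\big\{Ma_l-(Ma_l)_l\,a_l\big\}.$$

Since $(a_l)_l=1$, the vector in braces has entries $q^M_{li}(a_l)$. This gives the inequality. The last claim follows from $M^Ke_{p+1}=0$ and $M^Ke_j=\sum_{k\in K}x_ka_k=e_j+\beta_je_{p+1}$. ∎

**Lemma 2.** Assume (A1), and let $F(u)=\mathbb Ee^{u^\top V}$ for $u\in\mathbb C^{p+1}$.

- (a) $F$ is entire and $|F(u)|\le e^{\|u\|_1^2/2}$. The same holds for the transform of any centered independent summand of $V$.
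- (b) If $k\ge3$ and $R^{k-2}|\kappa_k(\Psi_l)|>k!$, then $\mathbb Ee^{z\Psi_l}$ has a zero in $|z|\le R$. In particular, (A2) holds for some $R$.

If (A2) also holds, then:

- (c) $\|a_l\|_\infty\le2R$ for $l\le p$.
- (d) (B2) holds with $N=\lceil8R^2\rceil$ and $\eta=1/(2NR^N)$.
- (e) For each $l$ there is $r\in[R,2R]$ with $\min_{|z|=r}|m_l(z)|\ge c_R$, where $c_R>0$ depends only on $R$.

*Proof.* (a) A real linear form $t^\top V$ is a convex combination of the variables $\pm\|t\|_1V_i$. Convexity of the exponential gives the bound. A centered independent summand inherits (A1), because the real transform of the remaining summand is at least one.

(b) If there is no such zero, the logarithm of the transform is analytic on the closed disc. It vanishes at zero and has real part at most $R^2/2$. The Borel–Carathéodory coefficient bound gives $|\kappa_k|/k!\le R^{2-k}$, a contradiction. A non-Gaussian variable with entire transform has $\kappa_k\ne0$ for some $k\ge3$.

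(c) If $(a_l)_i\ne0$, the transform of $(a_l)_i\Psi_l$ vanishes at $\zeta_l/(a_l)_i$. By (a) and Jensen's formula on the unit disc, its zeros have modulus at least $e^{-1/2}>1/2$.

(d) Write $m_l(\zeta_l+w)=\sum_{k\ge1}f_kw^k$. Cauchy's inequality on $|w|=2R$ gives $|f_k|R^k\le e^{9R^2/2}2^{-k}$. Evaluating at $w=-\zeta_l$,

$$1\le\sum_{k=1}^N|f_k|R^k+e^{9R^2/2}2^{-N}\le NR^N\max_{k\le N}|f_k|+\tfrac12.$$

(e) Let $z_1,\dots,z_\nu$ be the zeros of $m_l$ in $|z|\le4R$, with multiplicity. By (A2) and Jensen's formula at radius $8R$, we have $1\le\nu\le47R^2$. Write $m_l=Pg$ with $P(z)=\prod_i\{(z-z_i)/R\}$.

On $|z|=5R$ we have $|P|\ge1$, so $|g|\le e^{13R^2}$ on that disc. Also $|g(0)|\ge4^{-\nu}$. Harnack's inequality for $13R^2-\log|g|$ on $|z|<4R$ gives $|g|\ge e^{-26R^2}64^{-\nu}$ on $|z|\le2R$.

Some $r\in[R,2R]$ has distance at least $R/(2\nu)$ from every $|z_i|$. On that circle, $|P|\ge(2\nu)^{-\nu}$. ∎

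We also record a consequence of the definition. If $K$ separates $j$, multiplying by $B^{-1}$ gives

$$V\overset{d}{=}V^{(1)}+V^{(2)}+G,\qquad M^KV^{(1)}=V^{(1)},\qquad M^KV^{(2)}=0, \tag{4}$$

where the three summands are independent and $G$ is Gaussian.

### A.2 Proof of Theorem 1

*(b) implies (c).* Let $K$ be the union of the connected components that meet $\mathrm{EQ}(j)$. It excludes $p+1$, and no non-Gaussian source enters both $\mathcal E_K$ and $\mathcal E_{K^c}$.

*(c) implies (a).* Put $M=M^K$, and let $G^*$ be an independent copy of $(2M-I)G$. Since $M^2=M$, the Gaussian vectors $M(G+G^*)$ and $(I-M)(G+G^*)$ are uncorrelated. By (4),

$$M(V+G^*)\perp(I-M)(V+G^*).$$

The Darmois–Skitovich theorem states that if two linear forms in finitely many independent variables are independent, then every variable appearing in both is Gaussian (Kagan et al., 1973, Chapter 3). Apply it coordinatewise in a second linear SEM for $V$, with parameters $\tilde a_l$ and $\tilde\beta$. For each $l\le p$ it gives $M\tilde a_l=0$ or $M\tilde a_l=\tilde a_l$. Thus all $q^M_{li}(\tilde a_l)$ vanish. Lemma 1 yields $\tilde\beta_j=M_{p+1,j}=\beta_j$.

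*(a) implies (b).* We extend the exchange of a noise term and a confounder in Hoyer et al. (2008) to a whole path. Suppose that (b) fails. Take a shortest path $k_0,k_1,\dots,k_m$ from $k_0=p+1$ to $\mathrm{EQ}(j)$, and let the non-Gaussian variable $H_{h_i}$ join $k_{i-1}$ and $k_i$.

By minimality, only $k_m$ lies in $\mathrm{EQ}(j)$, and $\Gamma_{k_{i'},h_i}=0$ unless $i'\in\{i-1,i\}$. In particular, the $h_i$ are distinct.

Exchange the roles of $\Psi_{k_i}$ and $H_{h_i}$ for $i=1,\dots,m$. The matrix $(\Gamma_{k_{i'},h_i})_{1\le i',i\le m}$ is triangular with nonzero diagonal. The new noise terms therefore enter $X$ through an invertible matrix. Define a vector $t$, supported on the path, by

$$t_{k_0}=1,\qquad t_{k_i}=-t_{k_{i-1}}\Gamma_{k_{i-1},h_i}/\Gamma_{k_i,h_i}\ne0.$$

Then $t^\top\mathcal E$ contains none of the new noise terms. It equals $Y-X^\top\tilde\beta$, where

$$\tilde\beta_j=\beta_j-t_{k_m}(\omega^{-1})_{k_m,j}\ne\beta_j.$$

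After relabelling and rescaling, this is a second linear SEM for $V$. ∎

#### A.2.1 Proof of Corollary 1

Take $K$ as in the first step above, and let $W=\omega^{-1}X=(\mathcal E_1,\dots,\mathcal E_p)^\top$. Now $\mathcal E_K\perp\mathcal E_{K^c}$. The regression of $\mathcal E_{p+1}$ on $W$ uses only coordinates outside $K$, and these do not involve $X_j$. Hence $\beta_j^{OLS}=\beta_j$, and $\tilde{\mathcal E}$ is a function of $\mathcal E_{K^c}$.

The residual $Z_j$ is proportional to $e_j^\top\mathrm{Cov}(X)^{-1}X=(\omega^{-1}e_j)^\top\mathrm{Cov}(W)^{-1}W$. Since $\mathrm{Cov}(W)$ is block diagonal, this is a function of $\mathcal E_K$. ∎

### A.3 Proof of Theorem 2

We begin with the last assertion. Let $q=q^{M^K}_{li}$, and decompose $S$ and $\Delta$ according to (4). Given the three sums, the three differences are independent and symmetric. All cross terms in $q(\Delta)$ therefore have conditional mean zero.

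Moreover $q(\Delta^{(1)})=q(\Delta^{(2)})=0$, and $G-G'$ is independent of the sums. Hence $\mathbb E[q(\Delta)\mid S]$ is constant, and $T(M^K)=0$.

The inequality follows from Lemma 1, the bound $\|q^M_{li}\|_1\le2\|M\|$ and the next lemma. From here on, $C$ and $c$ denote positive computable constants with the same dependence as $C_*$.

**Lemma 3.** Under the conditions of Theorem 2, every real quadratic form $q$ and every $l\le p$ satisfy

$$|q(a_l)|\le C\|q\|_1^{1-\theta}\,T_l(q)^\theta.$$

By homogeneity, take $\|q\|_1=1$, and write $\epsilon=T_l(q)$. Expanding $q(V-V')$ gives

$$\Phi(u):=\tfrac12\mathrm{Cov}\big(e^{u^\top S},q(\Delta)\big)=F\,q(\partial)F-q(\nabla F)-c_qF^2, \tag{5}$$

where $c_q=\mathbb Eq(V)\in[-1,1]$.

By Lemma 2(a) and Cauchy's inequality, $F$, its partial derivatives of order at most two, and $\Phi$ are bounded on each $\ell_1$ ball. The bounds do not depend on $p$. Expanding $e^{zS_l}$ in its power series, which (A1) permits, also gives

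$$|\partial^I\Phi(ze_l)|\le\frac12\sum_{k\ge0}\Big(\frac{|z|}{4R}\Big)^k\epsilon\le\epsilon\qquad(|z|\le2R,\ |I|\le D). \tag{6}$$

#### A.3.1 Proof of Lemma 3 under (B1)

Write $V=\sum_kx_k\xi_k$, where the $\xi_k$ are the independent components of $\Psi$ and $H$ that have nonzero coefficient vectors $x_k$. Let $\psi_k$ be the logarithm of the transform of $\xi_k$. Its derivatives are single-valued meromorphic functions.

Where $F\ne0$, equation (5) reads $\Phi/F^2=q(\partial)\log F-c_q$. Applying $q(\partial)$ once more,

$$q(\partial)\big(\Phi/F^2\big)(u)=\sum_kq(x_k)^2\,\psi_k^{(4)}(x_k^\top u). \tag{7}$$

Evaluate this at $u=ze_l$, with $z$ on the circle from Lemma 2(e). By (6), the product rule and $|F(ze_l)|\ge c_R$, the left side has modulus at most $C\epsilon$.

Multiply (7) by $z^3$ and integrate over the circle. Terms with $(x_k)_l=0$ are constant multiples of $z^3$ and integrate to zero.

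For the other terms, let $n_k$ count the zeros of $z\mapsto\mathbb Ee^{z(x_k)_l\xi_k}$ inside the circle. There are none on it, because these functions multiply to $m_l$. At a zero $z_0$ of order $\mu$, the fourth derivative of the logarithm has principal part $-6\mu/(z-z_0)^4$. After multiplication by $z^3$, its residue is $-6\mu$. Therefore

$$\sum_{k:\,(x_k)_l\ne0}n_k\,\frac{q(x_k)^2}{(x_k)_l^4}\le C\epsilon.$$

Every summand is nonnegative, so the confounders cannot cancel one another. The source $\Psi_l$ has $x_k=a_l$, $(x_k)_l=1$ and $n_k\ge1$. Thus $q(a_l)^2\le C\epsilon$. ∎

#### A.3.2 Proof of Lemma 3 under (B2)

Now (7) is unavailable. We examine $F$ near the hyperplane on which the factor belonging to $\Psi_l$ vanishes.

*Step 1: coordinates.* Put $a=a_l$ and $\zeta=\zeta_l$. For $w\in\mathbb C$ and $v\in\mathbb C^{p+1}$, define

$$u(w,v)=(\zeta+w-a^\top v)e_l+v,\qquad f(w,v)=F(u(w,v)).$$

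Since $a^\top u(w,v)=\zeta+w$ and $\Psi_l\perp V-a\Psi_l$, we have $f(0,v)=0$ for all $v$. Also $f(w,0)=m_l(\zeta+w)$.

The derivative $\partial_i$ of $F$ corresponds to the operator $(a)_i\partial_w+\partial_{v_i}$ on $f$. Hence (5) becomes

$$\Phi(u(w,v))=q(a)\,(ff_{ww}-f_w^2)+E, \tag{8}$$

where

$$E=2(Qa)^\top(f\nabla_vf_w-f_w\nabla_vf)+f\,q(\partial_v)f-q(\nabla_vf)-c_qf^2.$$

Lemma 2(c) gives $\|Qa\|_1\le2R$.

*Step 2: the remainder.* Let

$$\Omega_t=\{(w,v):|w|\le t^2,\ \|v\|_1\le t\},\qquad A(t)=\max_{\Omega_t}|f|,$$

and fix $0<t\le1$. Cauchy's inequality and (B2) give

$$A(t)\ge\eta\,t^{2N}. \tag{9}$$

Apply Hadamard's three-circles theorem to $s\mapsto f(s^2w,sv)$, and take the supremum over $(w,v)\in\Omega_1$. This shows that $\log A$ is a convex function of the logarithm of its argument. Using Lemma 2(a) and (9),

$$A(2t)/A(t)\le A(2)/A(1)\le C_1,$$

where $C_1$ depends only on $R$ and $\eta$.

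Starting from $\Omega_t$, we can move $w$ by $t^2$ and two coordinates of $v$ by $t/2$ without leaving $\Omega_{2t}$. Cauchy's inequality thus gives $|\partial_w^k\partial_v^If|\le CA(t)t^{-2k-|I|}$ on $\Omega_t$ for $k+|I|\le2$. Consequently,

$$|E|\le CA(t)^2t^{-3}\quad\text{on }\Omega_t. \tag{10}$$

*Step 3: the main term.* Let $A(t)$ be attained at $(t^2s_0,v^*)$, and put $g(s)=f(t^2s,v^*)/A(t)$. Then $g(0)=0$, $|g(s_0)|=1$ and $|s_0|\le1$. Since $|g|\le C_1$ on $|s|\le4$, we also have $|g'(s_0)|\le C_1$.

Let $\mu=\max_{|s|\le1}|gg''-(g')^2|$. Move along the segment from $s_0$ to $0$, and let $s_1$ be the first point where $|g|=e^{-C_1-1}$. Up to that point, $|(\log g)''|\le\mu e^{2C_1+2}$. Taylor's formula gives

$$C_1+1\le|\log g(s_1)-\log g(s_0)|\le C_1+\mu e^{2C_1+2}.$$

So $\mu\ge e^{-2C_1-2}$. At some point of $\Omega_t$ we therefore have

$$|ff_{ww}-f_w^2|\ge cA(t)^2t^{-4}. \tag{11}$$

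*Step 4: comparison.* At that point, write $u(w,v)=\zeta e_l+ty$, so that $\|y\|_1\le4R$. The function $s\mapsto\Phi(\zeta e_l+sy)$ is bounded by $C$ on $|s|\le2$. By (6), its Taylor coefficients of order $k\le D$ have modulus at most $\epsilon(4R)^k/k!$. Hence

$$|\Phi(u(w,v))|\le C(\epsilon+t^{D+1}).$$

Combining this with (8)–(11) and $D=4N-4$,

$$|q(a)|\le Ct+C(\epsilon+t^{D+1})\,t^{4-4N}\le C(t+\epsilon t^{-D}).$$

If $0<\epsilon\le1$, choose $t=\epsilon^{1/(D+1)}=\epsilon^\theta$. If $\epsilon=0$, let $t\to0$. If $\epsilon>1$, use $|q(a)|\le4R^2$. ∎

### A.4 Proof of Theorem 3

Fix $(l,I,i,i')$, and let $U_k$ be the variable averaged in Step 2 of the algorithm. Its mean is the required covariance. By (3), $\sum_k4^k\,\mathbb EU_k^2\le C_0^2$.

Each group has $n_0\ge n/(8J)$ quadruples. Call a group bad if, for some $k$, its average differs from $\mathbb EU_k$ by more than $2C_0/\sqrt{n_0}$. This threshold is at most $\lambda$. Chebyshev's inequality, summed over $k$, shows that a group is bad with probability at most $1/4$.

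By Hoeffding's inequality, the probability that at least half of the groups are bad is at most $e^{-J/8}$. Otherwise every median has error at most $\lambda$. For $k>\log_2n$, the estimate zero has error at most $C_02^{-k}\le\lambda$.

There are at most $(p+2)^{D+3}$ choices of $(l,I,i,i')$. With probability at least $1-\alpha$, we therefore have

$$|\hat T(M)-T(M)|\le2\lambda\|M\|\qquad\text{for all }M.$$

On this event $T(\hat M)\le\hat t_j$, and Theorem 2 gives (a).

If $j$ is separated, choose $K$ with $\|M^K\|=s_j$. Since $T(M^K)=0$, we get $\hat t_j\le4\lambda s_j$. This also implies $\|\hat M\|\le2s_j$. Substituting both bounds into Step 5 gives (b). ∎

#### A.4.1 Proof of Corollary 2

The vectors $S$ and $\Delta$ are centered and uncorrelated. Thus $\mathrm{Cov}(S_iS_{i'},\Delta_r\Delta_{r'})$ equals the joint cumulant of its four factors, which is twice the corresponding cumulant of $V$. In the notation of Section A.3.1,

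$$2\kappa\,q(a_l)^2\le2\sum_k\kappa_4(\xi_k)\,q(x_k)^2=\mathrm{Cov}\big(q(S),q(\Delta)\big)\le\|q\|_1T_l(q).$$

This replaces Lemma 3 and gives $C_*=\kappa^{-1/2}$. Hölder's inequality gives $\mathbb EU_0^2\le32^2$. The remaining arguments are unchanged. ∎

### A.5 Proof of Theorem 4

(a) Theorem 1 provides a second linear SEM with the same law and $\tilde\beta_j\ne\beta_j$. By Lemma 2(b), both models satisfy (A2) and (A3) for large $R$ and $L$. An honest interval contains both values with probability at least $1-2\alpha$.

(b) Let $\delta$ be the claimed lower bound, so that $\delta\le1/e$. Take the following independent variables:

- uniform signs $\xi_{li}$, for $0\le l\le p$ and $1\le i\le N$;
- a vector $\sigma\in\{\pm1\}^N$, uniform among those with an odd number of entries $+1$;
- $G\sim\mathcal N(0,1/2)$, with density $\varphi$.

For $k=0,\dots,p$, let $P_k$ be the law of

$$X_l=N^{-1/2}\sum_i\xi_{li}\quad(1\le l\le p),\qquad Y=\delta N^{-1/2}\sum_i\sigma_i\xi_{ki}+G.$$

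*The models.* Under $P_0$ we have $Y\perp X$. Take $\Psi=X$, $\omega=I_p$ and $\beta=0$. Then $s_j=1$ for all $j$.

For $k\ge1$, let $i^*$ be the first index with $\sigma_i=1$, and replace $\Psi_k$ by $N^{-1/2}\xi_{ki^*}$. Conditioning on $\sigma$ shows that $\Psi_k$ is independent of $H=(X_k-\Psi_k,\ Y-\delta X_k)$. This is model (1) with $\beta=\delta e_k$.

For $N=1$ there is no confounder. For $N=2$ we have $Y=\delta X_k-2\delta(X_k-\Psi_k)+G$. In both cases the model is a linear SEM.

Assumptions (A1) and (A3) are immediate. Since $m_l(z)=\cosh^N(z/\sqrt N)$, conditions (A2) and (B2) hold at $\zeta_l=\mathrm i\pi\sqrt N/2$.

*The likelihood ratios.* Put $\xi_i'=\sigma_i\xi_{ki}$. Relative to independent uniform signs, the pair $(\xi_k,\xi')$ has density $1-(-1)^N\prod_i\xi_{ki}\prod_i\xi_i'$. The product $\prod_i\xi_{ki}$ is a function of $X_k$. Hence

$$\Lambda_k:=\frac{dP_k}{dP_0}=1-(-1)^N\Big(\prod_i\xi_{ki}\Big)h(Y),\qquad h(Y)=\mathbb E\Big[\prod_i\xi_i'\,\Big|\,Y\Big].$$

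It follows that $\mathbb E_0\Lambda_k\Lambda_{k'}=1$ for $k\ne k'$, and $\mathbb E_0\Lambda_k^2=1+\mathbb Eh(Y)^2$.

Let $W=\delta N^{-1/2}\sum_i\xi_i'$. By Jensen's inequality, the density of $Y$ is at least $e^{-\delta^2}\varphi$. Also $\int\varphi(y-w)\varphi(y-w')/\varphi(y)\,dy=e^{2ww'}$. Expanding this exponential gives

$$\mathbb Eh(Y)^2\le e^{\delta^2}\sum_{m\ge0}\frac{2^m}{m!}\Big(\mathbb E\Big[W^m\prod_i\xi_i'\Big]\Big)^2\le e^{\delta^2}\sum_{m\ge N}\frac{(2N\delta^2)^m}{m!}\le2(e\delta)^{2N}.$$

Here the terms with $m<N$ vanish, and $|W|\le\delta\sqrt N$.

*Conclusion.* The mixture $p^{-1}\sum_{k\ge1}P_k^n$ has $\chi^2$ divergence from $P_0^n$ at most

$$\frac{\exp\{2n(e\delta)^{2N}\}-1}{p}=\frac14.$$

Their total variation distance is thus at most $1/4$. Under the mixture, some $\mathcal I_j$ contains $\delta$ with probability at least $1-\alpha$. Under $P_0^n$ this event has probability at least $3/4-\alpha$, while all intervals contain zero with probability at least $1-\alpha$. Intersecting the two events proves the claim. ∎

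### A.6 Proof of Theorem 5

*Representations.* Let $x_k$ be the columns of $A$, so that $F(u)=\prod_k\cosh(x_k^\top u)$. In any linear SEM for $V$, Lemma 2(b), applied after rescaling, shows that $F$ vanishes on a hyperplane $\{a_l^\top u=\zeta_l\}$. The zero set of $F$ is a countable union of hyperplanes with normals $x_k$. Hence each $a_l$ with $l\le p$ is parallel to a column of $A$.

Read a column $(x^\top,y)^\top$ as the equation $x^\top\beta=y$. An acyclic SEM has triangular $\omega$. It therefore orders the unknowns and assigns to each an equation that contains it and otherwise only earlier unknowns. Conversely, every such assignment gives an acyclic SEM, with the unused sources hidden.

*Reduction.* Given a directed graph and distinct vertices $s,u,v,t$, it is NP-complete to decide whether there are vertex-disjoint paths from $s$ to $u$ and from $v$ to $t$ (Fortune et al., 1980).

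Give all arcs weight zero. Add an arc $(u,v)$ of weight one and an arc $(s,t)$ of weight zero. Delete loops and all vertices not reachable from $s$. A simple $s$–$t$ path of weight zero always exists. One of weight one exists exactly when the two disjoint paths do.

Introduce a covariate for each vertex, and two covariates $e',e''$ for each arc $e=(a,b)$ of weight $w_e$. Let the columns of $A$ encode the equations

$$\beta_s=0,\qquad \beta_{e'}-\beta_a=0,\qquad\beta_{e''}-\beta_a=0,\qquad2\beta_b-\beta_{e'}-\beta_{e''}=2w_e.$$

Call the middle two the copy equations of $e$.

In any assignment, the earlier of $e'$ and $e''$ must use its copy equation. So $a$ precedes both, and no vertex uses a copy equation. A vertex $b$ therefore uses either $\beta_s=0$ or the last equation of an incoming arc $e=(a,b)$. In the second case, $e'$ and $e''$ both precede $b$ and use their copy equations. Thus $a$ precedes $b$, and $\beta_b=\beta_a+w_e$. Tracing back from $t$ shows that $\beta_t$ is the weight of a simple $s$–$t$ path.

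Conversely, extend any simple $s$–$t$ path to a spanning tree directed away from $s$. Order the vertices from the root. Place $e'$ and $e''$ just before the head of each tree arc $e$, and put all other auxiliary covariates last. This gives a valid assignment in which $\beta_t$ is the weight of the path.

All acyclic SEMs therefore agree on $\beta_t$ exactly when the two disjoint paths do not exist. ∎
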